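# Determinism as a Task-Agnostic Prior in POMDPs with Noisy Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for which observation models optimal memoryless control never needs randomization. The known bounds count the world states compatible with an observation, and are vacuous when a continuous state is seen through noise. We characterize the observation models for which optimal policies can always be rounded to deterministic ones without loss. In finite spaces these are just the fully observable models, but in continuous spaces they include Gaussian noise of any magnitude. For additive noise with a regularly decaying Fourier transform, deterministic optimal policies exist for all dynamics and rewards if and only if a logarithmic integral diverges. Under Gaussian noise, determinism also survives hidden state variables, for almost every task.

**Keywords:** POMDP, memoryless policy, average reward, sensor noise, Bayes rule, quasi-analyticity

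## 1 Introduction

A memoryless agent in a partially observable Markov decision process (POMDP) may have to randomize in order to act optimally (Singh et al., 1994). A line of work bounds this randomization through the observation model alone, so that the bound can serve as a prior for every task (Montúfar et al., 2015; Montúfar & Rauh, 2017; Montúfar et al., 2019). These bounds grow with the ambiguity of the observations. Like the later algebraic descriptions of the problem (Müller & Montúfar, 2022; Anderson & Montúfar, 2026), they concern finite spaces, and the extension to noisy sensors by Rauh et al. (2019) is approximate and requires small noise.

This leaves out the most common sensor model, a continuous quantity measured with additive noise. There each observation is compatible with infinitely many states, and one might expect that no constraint is valid. We show that the strongest one, determinism, is valid for some noise distributions, while for others all actions may have to be randomized. The deciding property is the smoothness of the noise density. The size of the noise plays no role.

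## 2 Definitions

We consider POMDPs $(W,S,A,\alpha,\beta,R)$ with standard Borel spaces $W$ and $S$ of world and sensor states, and a finite set $A$ of at least two actions. The transition kernel is $\alpha(dw'|w,a)$, and the *task* is a bounded measurable reward $R(w,a)$. The observation model has a jointly measurable density, $\beta(ds|w)=b(s|w)\lambda(ds)$, with $\lambda$ σ-finite.

A *policy* is a measurable map $\pi\colon S\to\Delta_A$, defined up to $\lambda$-null sets. It induces a world policy and a state transition kernel,
$$\xi^\pi(a|w)=\int b(s|w)\pi(a|s)\,\lambda(ds),\qquad P_\pi(w,\cdot)=\sum_a\xi^\pi(a|w)\,\alpha(\cdot|w,a).$$
We assume that $P_\pi^t(w,\cdot)$ converges in total variation to a distribution $p^\pi$, at a geometric rate that is uniform in $w$ and $\pi$. The average reward is
$$\mathcal R(\pi)=\int R_\pi\,dp^\pi,\qquad R_\pi(w)=\sum_a\xi^\pi(a|w)R(w,a).$$
The normalized reward with discount factor $\gamma$ and start distribution $\mu$ is the average reward for the kernel $\gamma\alpha+(1-\gamma)\mu$. This kernel always satisfies our assumption, so discounted problems are included.

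A policy is *$\delta$-optimal* if its average reward is within $\delta$ of the supremum over policies. A policy $\pi'$ is *subordinate* to $\pi$ if $\operatorname{supp}\pi'(\cdot|s)\subseteq\operatorname{supp}\pi(\cdot|s)$ for almost all $s$. A *mode* of $\pi$ is a deterministic policy that picks, at each $s$, an action of largest probability under $\pi$.

## 3 Observation models with deterministic optimal policies

Our point of departure is the following bound.

**Theorem 1** (Montúfar et al. 2019, Theorem 2). *Let $W$ and $S$ be finite and all $P_\pi$ irreducible and aperiodic. Then some optimal policy satisfies*
$$\sum_{s\in S'}\big(|\operatorname{supp}\pi(\cdot|s)|-1\big)\le|W_{S'}|-1$$
*for every nonempty set $S'$ of possible observations. Here $W_{S'}$ is the set of states that can produce an observation in $S'$.*

For infinite $W$ we replace counting by a condition on cancellation. For a finite signed measure $g$ on $W$, write $\beta g(s)=\int b(s|w)\,g(dw)$.

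**Definition 2** (Tie-free observation models). The model $\beta$ is *tie-free* if, for every finite signed measure $g$, we have $\beta|g|=0$ almost everywhere on the set $\{\beta g=0\}$.

**Theorem 3.** *The following properties of an observation model $\beta$ are equivalent.*

1. *$\beta$ is tie-free.*
2. *For all $\alpha$ and $R$, every policy subordinate to an optimal policy is optimal.*
3. *For all $\alpha$ and $\epsilon>0$ there is $\delta>0$ such that, for every task with $|R|\le1$, every mode of a $\delta$-optimal policy is $\epsilon$-optimal.*

*If they hold, then every POMDP with observation model $\beta$ has a deterministic optimal policy.*

The third property says that it is safe to train a stochastic policy and then deploy its most likely action. A finite model is tie-free only if each observation identifies the state, since two states with a common observation can be weighted so as to cancel there.

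Continuous models behave differently. Let $W=S=\mathbb R^d$ and $b(s|w)=\varphi(s-w)$, where $\varphi$ is a probability density with Fourier transform $\hat\varphi$. Put
$$M(r)=\int_{|\omega|\ge r}|\hat\varphi(\omega)|\,d\omega,\qquad m(r)=\min_{|\omega|\le r}|\hat\varphi(\omega)|.$$
We distinguish quasi-analytic and non-quasi-analytic noise:

- **(Q)** $\hat\varphi$ is integrable, does not vanish identically on any ball, and $\int_1^\infty r^{-2}\log M(r)\,dr=-\infty$.
- **(N)** $\int|x|^\kappa\varphi(x)\,dx<\infty$ for some $\kappa>0$, and $\int_1^\infty r^{-2}\log m(r)\,dr>-\infty$.

**Theorem 4.** *Consider additive noise with density $\varphi$.*

*(a) Under (Q), the observation model is tie-free. In particular, there is a deterministic optimal policy for all $\alpha$ and $R$.*

*(b) Suppose that (N) holds or that $\varphi$ has bounded support. For every ball $D$ and $\epsilon>0$ there are $\alpha$ and $R$ with a unique optimal policy, which is uniform over two actions on all of $D$ except a set of measure at most $\epsilon$.*

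*(c) If (N) holds and $\varphi$ is real analytic outside a closed null set, then (b) holds with all $|A|$ actions in place of two.*

**Corollary 5.** *Suppose that $\varphi$ has a moment of some positive order, and that $|\hat\varphi(\omega)|$ is a positive nonincreasing function of $|\omega|$ which is $O(|\omega|^{-d-\eta})$ for some $\eta>0$. Then deterministic optimal policies exist for all $\alpha$ and $R$ if and only if*
$$\int_1^\infty\frac{\log m(r)}{r^2}\,dr=-\infty .$$

*Proof.* Convergence gives (N). Divergence gives (Q), because $M(r)\le m(r)^c\int|\hat\varphi|^{1-c}$ and the last integral is finite for small $c>0$. ∎

Thus determinism is a valid prior under Gaussian, logistic, Student and Cauchy noise. It fails under uniform noise, and under Laplace noise every action may be needed. For stable noise, $\hat\varphi(\omega)=e^{-|\omega|^\theta}$, one action per observation suffices if $1\le\theta\le2$, and all actions may be needed if $\theta<1$.

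Next we allow the sensor to measure only a feature of the state. Let $W$ be arbitrary, let $x\colon W\to\mathbb R^d$ be bounded and measurable, and let $b(s|w)=\varphi(s-x(w))$. Suppose that $\alpha$ has a density with respect to a probability measure $\nu$, bounded above and below by positive constants. Suppose also that the law of the first coordinate $x_1$ under $\nu$ dominates a positive multiple of Lebesgue measure on some interval. We choose coordinates in which this interval is $[0,2\pi]$.

**Theorem 6.** *In this setting, let $\varphi$ satisfy (Q) and have integrable derivatives of all orders. Fix any task $R_0$, any $\epsilon>0$ and any $\ell>1$, and let*
$$R(w,a)=R_0(w,a)+\epsilon\sum_{n\ge1}n^{-\ell}\,\zeta_{n,a}\cos(n\,x_1(w)),\tag{1}$$
*where the $\zeta_{n,a}$ are independent and uniform on $[-1,1]$. Then almost surely every optimal policy is deterministic.*

The perturbation can be arbitrarily small and have any finite degree of smoothness. Appendix A shows that it cannot be omitted, and that the conclusion fails for Laplace noise.

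The closest classical result is due to Dvoretzky et al. (1951). If $W$ is finite and the observations are atomless, then every world policy $\xi^\pi$ is also induced by a deterministic policy. This does not carry over to our setting, since under Gaussian noise on $W=\mathbb R^d$ the world policy determines $\pi$. Rapidly oscillating deterministic policies do still approach the optimal reward, for any noise density. Our theorems decide whether such oscillation is forced and whether rounding is safe.

Excluding ties by analyticity is an old idea, used for Bayes rules in exponential families (see Brown, 1986) and for the bang-bang principle (LaSalle, 1960). In those problems the relevant quantities are linear in the decision rule. The average reward is not, and in a POMDP the choice among tied actions can change it.

## 4 Optimal policies as Bayes rules

We give the set of policies the weak\* topology of $L^\infty(\lambda)^A$, in which it is compact and metrizable. Convergence of policies implies pointwise convergence of their world policies.

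**Definition 7** (Bayes classes). A *decision problem* consists of a probability measure $p$ on $W$ and a bounded measurable function $Q(w,a)$. The *profile* of a policy is $v_\pi(w)=\sum_a\xi^\pi(a|w)Q(w,a)$. A *Bayes rule* is a policy that maximizes $\int v_\pi\,dp$. Equivalently, at almost every $s$ it is supported on the actions that maximize the *score*
$$f_a(s)=\int b(s|w)\,Q(w,a)\,p(dw).$$
The *class* of a Bayes rule consists of the policies whose profile agrees with its profile $p$-almost everywhere. These are again Bayes rules.

For a POMDP and a policy $\pi$, define
$$V^\pi=\sum_{t\ge0}\big(P_\pi^tR_\pi-\mathcal R(\pi)\big),\qquad Q^\pi(w,a)=R(w,a)+\int V^\pi(w')\,\alpha(dw'|w,a).$$
Both functions are bounded by $C\|R\|_\infty$, with $C$ independent of $\pi$. The next lemma collects standard facts (compare Jaakkola et al., 1995; Montúfar & Rauh, 2017).

**Lemma 8** (Optimal policies are Bayes rules). *For any two policies,*
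$$\mathcal R(\pi')-\mathcal R(\pi)=\int\sum_a\big(\xi^{\pi'}(a|w)-\xi^\pi(a|w)\big)Q^\pi(w,a)\,p^{\pi'}(dw).\tag{2}$$
*The functions $\mathcal R$ with $|R|\le1$ are equicontinuous, and optimal policies exist. Every optimal $\pi$ is a Bayes rule for $(p^\pi,Q^\pi)$.*

*Proof.* We have $\sum_a\xi^\pi Q^\pi=V^\pi+\mathcal R(\pi)$. Stationarity of $p^{\pi'}$ gives $\int\sum_a\xi^{\pi'}Q^\pi\,dp^{\pi'}=\mathcal R(\pi')+\int V^\pi dp^{\pi'}$. Together these give (2). Exchanging the two policies in (2), we obtain
$$\sup_{|R|\le1}|\mathcal R(\pi')-\mathcal R(\pi)|\le C\int\sum_a|\xi^{\pi'}-\xi^\pi|\,dp^\pi.\tag{3}$$
The right side tends to zero as $\pi'\to\pi$, by dominated convergence. This gives equicontinuity, and compactness gives existence.

The left side of (3) is the total variation norm of the difference of the stationary state-action distributions, so these depend continuously on the policy. For an optimal $\pi$, apply (2) to $\pi+t(\pi'-\pi)$, divide by $t$, and let $t\downarrow0$. The result is $\int(v_{\pi'}-v_\pi)\,dp^\pi\le0$. ∎

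We also need a converse, which turns any decision problem into a POMDP on the same state space.

**Lemma 9** (Bayes classes are sets of optimal policies). *Let $\pi^*$ be a Bayes rule for $(p,Q)$. There are $\alpha$ and $R$ whose optimal policies are exactly the members of the class of $\pi^*$. Moreover $|R|\le1$, and $\alpha$ has a density with respect to $p$ between $1/2$ and $3/2$.*

*Proof.* Put $R(w,a)=Q(w,a)-v_{\pi^*}(w)$, and scale $Q$ so that $|R|\le1$. Let $B_1,B_2,\dots$ be a countable algebra generating the Borel sets of $W$, and put
$$k(w,w')=\tfrac12\sum_{j\ge1}2^{-j}\big(1_{B_j}(w)-p(B_j)\big)\big(1_{B_j}(w')-p(B_j)\big).$$
Then $|k|\le1/2$, and $k$ has mean zero in each variable. The associated operator $K$ on $L^2(p)$ satisfies $0\preceq K\preceq\frac12I$, and $\langle y,Ky\rangle=0$ only for constant $y$. Define
$$\alpha(dw'|w,a)=\big(1-k(w,w')R(w,a)\big)\,p(dw').$$
Since $\alpha\ge p/2$, the assumption of Section 2 holds.

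Fix a policy $\pi$. Let $z=v_\pi-v_{\pi^*}=R_\pi$, let $\rho=dp^\pi/dp$, and let $y=\rho z$. Stationarity reads $\rho=1-Ky$. Hence $z=y+z\,Ky$, and so
$$y=z-z\,Ky=z-y\,Ky-z\,(Ky)^2 .$$
We integrate, using $|z|\le1$ and $K^2\preceq\frac12K$, and find
$$\mathcal R(\pi)=\int y\,dp\le\int z\,dp-\tfrac12\langle y,Ky\rangle .$$
Here $\int z\,dp\le0$ because $\pi^*$ is a Bayes rule, so $\mathcal R(\pi)\le0$. If $\mathcal R(\pi)=0$, then $y$ is constant and $\int z\,dp=0$. In that case $Ky=0$, and hence $z=y=0$. Conversely, $z=0$ gives $\mathcal R(\pi)=0$. ∎

*Proof of Theorem 3.* (1 ⇒ 2). Let $\pi$ be optimal, and consider the decision problem $(p,Q)=(p^\pi,Q^\pi)$. Apply Definition 2 to $g=(Q(\cdot,a)-Q(\cdot,a'))\,p$. By Fubini's theorem,
$$|Q(w,a)-Q(w,a')|\;\beta\big(\{f_a=f_{a'}\}\,\big|\,w\big)=0\quad\text{for $p$-almost all }w.$$
So for $p$-almost all $w$ and $\beta(\cdot|w)$-almost all $s$, the function $Q(w,\cdot)$ is constant on the actions of maximal score at $s$. Therefore all Bayes rules have the same profile $p$-almost everywhere.

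Let $\pi'$ be subordinate to $\pi$. By Lemma 8 both are Bayes rules. Moreover $P_{\pi'}(w,\cdot)\ll P_\pi(w,\cdot)$ for every $w$. By induction $pP_{\pi'}^t\ll p$ for all $t$, and in the limit $p^{\pi'}\ll p$. The integrand in (2) thus vanishes $p^{\pi'}$-almost everywhere, and $\pi'$ is optimal. Taking $\pi'$ to be a mode of $\pi$ also proves the last assertion of the theorem.

(2 ⇒ 3). Suppose that property 3 fails for some $\alpha$ and $\epsilon$. Then there are tasks $|R_n|\le1$ and $1/n$-optimal policies $\pi_n$ with modes $\sigma_n$ that are not $\epsilon$-optimal. Let $\mu$ be a mixture, with positive weights, of the stationary state-action distributions of a dense sequence of policies. By (3), $\mu$ dominates the stationary state-action distribution of every policy.

Along a subsequence, $R_n\to R$ weak\* in $L^\infty(\mu)$, $\pi_n\to\pi$, and $\sigma_n\to\sigma$. Then $\mathcal R_n\to\mathcal R$ pointwise, and hence uniformly by equicontinuity. It follows that $\pi$ is optimal for $R$ and $\sigma$ is not. But $\sigma_n\le|A|\,\pi_n$ implies $\sigma\le|A|\,\pi$, so $\sigma$ is subordinate to $\pi$. This contradicts property 2.

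(3 ⇒ 1). Suppose that $g$ violates Definition 2, and put $E=\{\beta g=0\}$. Normalize $g$ so that $p=|g|$ is a probability measure. Let $Q(\cdot,1)=dg/dp$ and $Q(\cdot,2)=0$, and let $Q=-2$ for all other actions. Choose a Bayes rule $\pi^*$ that is deterministic outside $E$ and gives probabilities $2/3$ and $1/3$ to actions 1 and 2 on $E$. The profiles of $\pi^*$ and its mode differ by $\pm\beta(E|w)/3$, which is nonzero with positive $p$-probability. In the POMDP of Lemma 9, $\pi^*$ is therefore optimal and its mode is not. ∎

Two consequences for discounted rewards follow directly.

- Adjoining a finite, exactly observed memory state preserves Definition 2. Under a tie-free sensor, the best controller with any prescribed number of memory states can thus be chosen deterministic, including its memory updates.
- Consider finitely many memoryless agents with a common reward and conditionally independent tie-free sensors. Estimate (3), applied to the product of their world policies, shows that a joint optimum exists. Rounding one agent at a time makes it deterministic.

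## 5 Ties under additive noise

For additive noise we have $\beta g=\varphi*g$. The positive result rests on a theorem of Beurling.

**Theorem 10** (Beurling; see Koosis 1988, Section VII.B.2). *Let $\mu$ be a finite complex measure on $\mathbb R$ with $\int_1^\infty r^{-2}\log|\mu|(\{|t|\ge r\})\,dr=-\infty$. If $\hat\mu$ vanishes on a set of positive Lebesgue measure, then $\mu=0$.*

**Lemma 11** (Absence of ties). *Under (Q), we have $\varphi*g\ne0$ almost everywhere for every nonzero finite signed measure $g$ on $\mathbb R^d$.*

*Proof.* The function $\varphi*g$ has a continuous version, the inverse Fourier transform of $\hat\varphi\hat g$. On any line parallel to a coordinate axis, it is the Fourier transform of a measure on $\mathbb R$ whose variation on $\{|t|\ge r\}$ is $O(M(r))$. By Theorem 10, its zero set $Z$ either contains the line or meets it in a null set.

By Fubini's theorem, $Z$ is invariant up to null sets under all translations along the axes. Hence $Z$ or its complement is null. In the second case $\hat\varphi\hat g=0$. Then the continuous function $\hat g$ vanishes on a dense set, and $g=0$. ∎

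This proves Theorem 4(a). In the other direction, we show that under (N) any analytic function can be reproduced exactly on a compact set by a score. For constant $F$, the cutoff constructed below is that of Ingham (1934).

**Lemma 12** (Prescribing scores). *Assume (N). Let $F$ be real analytic on an open set $X\subseteq\mathbb R^d$, and let $L\subset X$ be compact. There are $\chi\in C_c^\infty(X)$ with $\chi=1$ on $L$ and a real $h\in L^1(\mathbb R^d)$ such that $\varphi*h=\chi F$.*

*Proof.* After shrinking $X$, we may assume that it is bounded and that $|\partial_i^nF|\le C_1^{n+1}n!$ on $X$. We use the following standard cutoffs (Hörmander, 1990, Theorem 1.4.2). If $\delta_1\ge\delta_2\ge\dots>0$ have sum less than the distance from $L$ to the complement of $X$, then there is $\chi\in C_c^\infty(X)$ with $\chi=1$ on $L$ and
$$|\partial_i^n\chi|\le C_0^n/(\delta_1\cdots\delta_n)\quad\text{for all }n\ge 0,$$
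where $C_0$ depends only on $d$.

If the sum is also at most one, then $j\le1/\delta_j$ for all $j$. Leibniz's rule then gives $|\partial_i^nf|\le C_1(C_0+C_1)^n/(\delta_1\cdots\delta_n)$ for $f=\chi F$. Integrating by parts in the direction of the largest coordinate of $\omega$, we obtain
$$|\hat f(\omega)|\le C_2\prod_{j=1}^n\frac{C_2}{\delta_j|\omega|}\quad\text{for all }n\ge0.\tag{4}$$
The constant $C_2$ does not depend on the sequence $(\delta_j)$.

Let $N$ be the exponent of Proposition 13 below, and put $\vartheta(r)=N\log(1/m(r))+d\log(1+r)$. This function increases continuously from $0$ to $\infty$. Define $r_j$ by $\vartheta(r_j)=j$. By (N),
$$\sum_{j\ge1}\frac1{r_j}=\int_0^\infty\frac{\lfloor\vartheta(r)\rfloor}{r^2}\,dr<\infty .$$
Hence $\delta_j=eC_2/r_{j+j_0}$ is an admissible sequence if $j_0$ is large. For $|\omega|\ge r_{j_0}$, take $n=\lfloor\vartheta(|\omega|)\rfloor-j_0$ in (4). Each factor of the product is at most $1/e$, so
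$$|\hat f(\omega)|\le Ce^{-\vartheta(|\omega|)}\le C\,|\hat\varphi(\omega)|^N(1+|\omega|)^{-d}.$$
Since (N) excludes zeros of $\hat\varphi$, it follows that $\hat f/|\hat\varphi|^N\in L^2$. Proposition 13 now provides $h$. ∎

The remaining point is that dividing by $\hat\varphi$ produces an integrable function. We use the method of Dixmier (1960).

**Proposition 13** (Deconvolution in $L^1$). *Assume (N), and put $N=d(1+1/\kappa)+4$. If $f\in C_c^\infty(\mathbb R^d)$ is real and $\hat f/|\hat\varphi|^N\in L^2$, then $f=\varphi*h$ for a real $h\in L^1$.*

*Proof.* Let $\check\varphi(x)=\varphi(-x)$ and $\psi=\varphi*\check\varphi$. Then $\psi$ is a probability density with a moment of order $\kappa$, and $\hat\psi=|\hat\varphi|^2$. Put $f_t=f*e^{-t\psi}$, where exponentials are taken in the convolution algebra of finite measures. Since $e^{-u}\le Cu^{-N/2}$ for $u>0$, Plancherel's theorem gives $\|f_t\|_2\le Ct^{-N/2}$.

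For $t\ge1$, write $\psi=\psi_0+\psi_1$, where $\psi_0$ is the restriction of $\psi$ to the ball of radius $t^{1/\kappa}$. By Markov's inequality $t\|\psi_1\|_1\le C$, so the measures $e^{\pm t\psi_1}$ have bounded norms. The function $u_t=f*e^{-t\psi_0}$ therefore satisfies
$$\|f_t\|_1\le C\|u_t\|_1,\qquad\|u_t\|_2\le C\|f_t\|_2 .$$
In the exponential series for $u_t$, the terms of order $n\le e^2t$ are supported in a ball of radius $Ct^{1+1/\kappa}$. The other terms have total $L^1$ norm at most $\|f\|_1\sum_{n>e^2t}t^n/n!\le Ce^{-t}$. The Cauchy–Schwarz inequality on that ball yields
$$\|f_t\|_1\le Ct^{d(1+1/\kappa)/2}\,t^{-N/2}+Ce^{-t}=O(t^{-2}).$$
Hence $H=\int_0^\infty f_t\,dt$ converges in $L^1$. Its Fourier transform is $\hat f/|\hat\varphi|^2$, and we can take $h=\check\varphi*H$. ∎

*Proof of Theorem 4(b) and (c).* In each case we construct finite signed measures $g_a$, $a\in A$. Let $p$ be proportional to $\sum_a|g_a|$ plus a Gaussian measure, and let $Q(\cdot,a)=dg_a/dp$. The scores are then $f_a=\varphi*g_a$. Let $\pi^*$ be uniform over the actions of maximal score. By Lemma 9, it suffices to show that $\pi^*$ randomizes as claimed and is alone in its class.

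For $\pi$ in that class, put $u_a=\pi(a|\cdot)-\pi^*(a|\cdot)$ and $U_a=\check\varphi*u_a$. The functions $U_a$ are continuous, and equality of the profiles means that
$$\sum_aU_a\,g_a=0\quad\text{as a measure.}\tag{5}$$
Under (N), $\hat\varphi$ has no zeros. By Wiener's Tauberian theorem the translates of $\varphi$ then span a dense subspace of $L^1$, so $U_a=0$ implies $u_a=0$.

For (b) we take $g_1=g$, an integrable function chosen below, and $g_2=0$. For all other actions we take the negative of a Gaussian measure, so that no Bayes rule uses them. Then (5) reads $U_1g=0$.

*Part (b) under (N).* Let $B_n$ run through the balls with rational center and radius. Lemma 12 with $F=1$ gives nonzero $h_n\in L^1$ such that $\varphi*h_n$ is supported in a ball of measure $2^{-n}\epsilon$. After a translation, $h_n$ does not vanish almost everywhere on $B_n$.

Let $g=\sum_nc_nh_n$, with $c_n$ independent and uniform on $[0,2^{-n}/\|h_n\|_1]$. Given the other coefficients, at most one value of $c_n$ makes $g$ vanish almost everywhere on $B_n$. So we can fix coefficients for which this happens on no $B_n$. Then $U_1$ vanishes on a dense set, whence $U_1=0$ and $\pi=\pi^*$. Outside a set of measure at most $\epsilon$ we have $f_1=f_2=0$, as required.

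*Part (b) for bounded noise.* Let $\varphi$ be supported in $\{|x|\le\varrho\}$. The function $z\mapsto\int e^{-izx_1}\varphi(x)\,dx$ is entire and of exponential type. If it had no zeros, it would equal $e^{cz}$ by Hadamard's theorem. This is impossible, since it tends to zero at both ends of the real axis. Let $z_0$ be a zero, and put
$$g(w)=\operatorname{Re}e^{iz_0w_1}\ \text{ for }|w|\le T,\qquad g(w)=e^{-|w|^2}\ \text{ for }|w|>T.$$
Then $f_1=0$ on $\{|s|\le T-\varrho\}$, which contains $D$ if $T$ is large. Also $f_1>0$ on $\{|s|>T+\varrho\}$. All Bayes rules agree there, so $u_1$ has bounded support.

Since $g\neq0$ almost everywhere, (5) gives $U_1=0$. Hence the analytic function $\hat u_1$ vanishes near the origin, and $u_1=0$.

*Part (c).* Let $\varphi$ be analytic outside the closed null set $Z$. Choose distinct points $w_n$ and labels $a_n\in A$ such that the points carrying any given label are dense. Choose compact sets $L_n\subseteq D\setminus(w_n+Z)$ such that $D\setminus L_n$ has measure at most $2^{-n}\epsilon$. Lemma 12 gives $h_n\in L^1$ with $\varphi*h_n=\varphi(\cdot-w_n)$ on $L_n$. Put
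$$g_a=\sum_{n\colon a_n=a}\frac{2^{-n}}{1+\|h_n\|_1}\big(\delta_{w_n}-h_n(w)\,dw\big).$$
All scores vanish almost everywhere on $\bigcap_nL_n$, so $\pi^*$ is uniform over $A$ there. Evaluating (5) on the singleton $\{w_n\}$ gives $U_{a_n}(w_n)=0$. By density and continuity all $U_a$ vanish, and $\pi=\pi^*$. ∎

## 6 Hidden state variables

When the sensor measures a feature $x(w)$, we have $\beta g=\varphi*(x_*g)$, where $x_*g$ is the image of $g$ under $x$. This image can vanish for nonzero $g$, so ties are possible. By Lemma 11, however, a tie on a set of positive measure imposes infinitely many equations. We show that there are too few world policies to solve them for a random task. Such comparisons of covering numbers with small probabilities are familiar from the theory of prevalence (Hunt & Kaloshin, 1999).

Throughout this section we work in the setting of Theorem 6, and constants do not depend on $n$ or $\pi$. Fix two actions $a\neq a'$, write $e_j(w)=\cos(jx_1(w))$, and define
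$$\Lambda_n(\pi)=\Big(\int e_j\,\big(Q^\pi(\cdot,a)-Q^\pi(\cdot,a')\big)\,dp^\pi\Big)_{j=1}^n\in\mathbb R^n .$$

**Lemma 14** (Near ties are unlikely). *There is an integer $q$ such that, for every fixed policy $\pi$, all $n>q$, and all $\tau>0$,*
$$\Pr\big(|\Lambda_n(\pi)|\le\tau\big)\le(Cn^\ell\tau)^{n-q}\,(2\sqrt n)^q .$$

*Proof.* The density of $p=p^\pi$ with respect to $\nu$ obeys the same bounds as that of $\alpha$. Hence $P_\pi$ maps $L^2(p)$ boundedly into the bounded functions. Let $V_f$ be the function $V^\pi$ for the reward that equals $f(w)$ at action $a$ and zero at all other actions. By the geometric convergence of $P_\pi^t$, the linear map $f\mapsto V_f$ is bounded on $L^2(p)$. Composing it with an operator that has a bounded kernel, we see that
$$Tf(w)=\int V_f(w')\,\big(\alpha(dw'|w,a)-\alpha(dw'|w,a')\big)$$
has Hilbert–Schmidt norm at most $C$. So for a constant $q$, we have $\|Tf\|\le\|f\|/2$ on a subspace of $L^2(p)$ of codimension at most $q$.

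Condition on all coefficients in (1) except $\zeta=(\zeta_{j,a})_{j\le n}$. Since $Q^\pi$ is linear in the reward,
$$\Lambda_n(\pi)=\Lambda^0+GJ\zeta,\qquad G_{jk}=\langle e_j,e_k+Te_k\rangle_{L^2(p)},\qquad J=\operatorname{diag}(\epsilon j^{-\ell}),$$
with $\Lambda^0$ fixed. For $f=\sum_{j\le n}t_je_j$, the assumption on the law of $x_1$ gives $\|f\|^2\ge c|t|^2$. Thus, on a subspace of $\mathbb R^n$ of codimension at most $q$,
$$t^\top Gt=\langle f,f+Tf\rangle\ge c|t|^2/2 .$$
It follows that at least $n-q$ singular values of $GJ$ are at least $c'n^{-\ell}$. The set of $\zeta\in[-1,1]^n$ with $|\Lambda_n(\pi)|\le\tau$ therefore lies in a box with $n-q$ sides of length $Cn^\ell\tau$ and $q$ sides of length $2\sqrt n$. The volume of this box bounds the probability. ∎

*Proof of Theorem 6.* Suppose that an optimal policy $\pi$ uses both $a$ and $a'$ on a set of positive measure. By Lemma 8 their scores agree there. By Lemma 11, the image of $(Q^\pi(\cdot,a)-Q^\pi(\cdot,a'))\,p^\pi$ under $x$ is zero. Hence $\Lambda_n(\pi)=0$ for all $n$.

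Put $\eta=n^{-\ell-2}$, and fix an integer $k\ge d(\ell+2)$. We have $\xi^\pi(a|w)=(\check\varphi*\pi(a|\cdot))(x(w))$, and the functions $\check\varphi*\pi(a|\cdot)$ are bounded in $C^k$ uniformly in $\pi$. A bounded set of $C^k$ functions on a $d$-dimensional cube has an $\eta$-net in the supremum norm of size $\exp(O(\eta^{-d/k}))$ (Kolmogorov & Tikhomirov, 1959). So there is a fixed set $\mathcal N$ of at most $e^{Cn}$ policies such that every $\xi^\pi$ is uniformly within $\eta$ of $\xi^{\pi'}$ for some $\pi'\in\mathcal N$.

For such a pair, (3) gives $\|p^\pi-p^{\pi'}\|=O(\eta)$. Moreover, the rewards (1) are uniformly bounded, so
$$(I-P_\pi)(V^\pi-V^{\pi'})=R_\pi-R_{\pi'}+(P_\pi-P_{\pi'})V^{\pi'}-\mathcal R(\pi)+\mathcal R(\pi')=O(\eta).$$
Hence $V^\pi-V^{\pi'}$ is uniformly within $O(\eta)$ of a constant. Constants cancel in $\Lambda_n$, so $|\Lambda_n(\pi)-\Lambda_n(\pi')|\le C\sqrt n\,\eta$.

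Our supposition thus implies, for every $n$, that $|\Lambda_n(\pi')|\le Cn^{-\ell-3/2}$ for some $\pi'\in\mathcal N$. By Lemma 14, this event has probability at most
$$e^{Cn}\,(Cn^{-3/2})^{n-q}\,(2\sqrt n)^q,$$
which tends to zero. Since there are only finitely many pairs of actions, this proves Theorem 6. ∎

## 7 Discussion

In continuous spaces, the need for randomization is governed by exact cancellation between world states, and counting the compatible states does not detect it. Gaussian noise makes every state compatible with every observation, yet it allows no such cancellation. Determinism is then a valid prior for all tasks when the whole state is measured, and for almost all tasks, in the sense of Theorem 6, when only a feature is measured.

The exact property is delicate, since truncating a Gaussian at any radius destroys it. The rounding guarantee is stable, however. By the argument for (2), changing the observation model by at most $\eta$ in total variation changes all average rewards by $O(\eta)$. For fixed $\alpha$, modes of nearly optimal policies therefore remain nearly optimal, uniformly over tasks with $|R|\le1$, for every sensor close enough to a tie-free one. This is an average reward stability statement of the kind that Montúfar et al. (2019) asked for.

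Some questions remain. The constant $\delta$ in Theorem 3 comes from compactness, and we have no rate for it. Conditions (Q) and (N) leave a gap for noise whose Fourier transform decays irregularly. Our proofs also rely on the finiteness of the action set.

## A Illustration

We compare two sensors on one system. The state $(x,\sigma)$ consists of a position $x\in[0,2\pi]$, which is measured with noise, and a hidden sign $\sigma$. The actions are $a=\pm1$, and the reward $R_0=\sigma a$ pays for guessing the sign. With respect to the uniform distribution, the next state $(x',\sigma')$ has density
$$1-\sigma'a\,k(x'-x),\qquad k(x)=\frac18\sum_{n\in\mathbb Z}\frac{\cos nx}{1+n^2}.$$
Thus the sign tends to oppose the last action. Since $|k|<1/2$, we are in the setting of Theorem 6.

Let $u(s)$ be the mean action at observation $s$, and let $U=\check\varphi*u$. Let $K$ be convolution with $k$ for the uniform distribution on $[0,2\pi]$. Its eigenvalues are $1/(8(1+n^2))$, and the stationary density is $1-\sigma\,KU(x)$. For the perturbed task (1) we obtain
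$$\mathcal R=\langle z,U\rangle-\langle U,KU\rangle,\qquad z(x)=\sum_{n\ge1}z_n\cos nx,\qquad z_n=\tfrac12\epsilon n^{-\ell}(\zeta_{n,+}-\zeta_{n,-}).$$
This strictly concave function of $U$ has the unconstrained maximizer $U^*=4\sum_n(1+n^2)z_n\cos nx$.

*Laplace noise.* For $\varphi(s)=e^{-|s|}/2$ we have $u=U-U''$. So $U^*$ is produced by
$$u^*(s)=4\sum_n(1+n^2)^2z_n\cos ns,$$
which satisfies $|u^*|<1/2$ if $\ell\ge6$ and $\epsilon\le1/60$. Every optimal policy then has $u=u^*$ on $[0,2\pi]$. For every realization of the perturbation, it gives each action probability at least $1/4$ on this whole interval.

*Gaussian noise.* For the unperturbed task, optimality means $U=0$ on $[0,2\pi]$. Analyticity and Wiener's theorem force $u=0$, so the only optimal policy is a fair coin. For any $\epsilon>0$, Theorem 6 shows that almost surely all optimal policies are deterministic.
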